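\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
\LARGE Exact Discount Threshold for Local Sufficiency\\
of the Stochastic Maximum Principle
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small Infinite horizon discounted control of a uniformly elliptic diffusion is studied without concavity in the state. The value function is assumed smooth, with an interior nondegenerate optimal feedback, and the optimal flow is assumed periodic or nonexpanding outside a ball. The control may enter the diffusion term in control-affine problems with concavity in the control. Let $\Lambda$ be the first moment Lyapunov exponent of the optimal flow and $\beta$ the discount rate. If the linearized flow is irreducible and the control acts at the initial state, then all Pontryagin extremals approaching the optimal synthesis at a uniform exponential rate are optimal if and only if $\beta\ge\Lambda$. For $\beta<\Lambda$ there is a continuum of non-optimal extremals which coincide with the optimal synthesis after a finite random time. Every irreducible periodic flow in dimension at least two has $\Lambda>0$. For Brownian motion with quadratic cost of drift and a smooth periodic reward, a global classification follows: all extremals with bounded adjoint are optimal, for every $\beta>0$, if and only if the reward is a sum of functions of single orthonormal coordinates.}

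\section{\textbf{Introduction}}

\noindent This paper asks when a solution of the Pontryagin system of a discounted stochastic control problem has to be optimal. On a finite horizon, noise can take over the role of concavity. If the diffusion is nondegenerate and uncontrolled and the coefficients are regular enough, the Hamiltonian forward-backward stochastic differential equation (FBSDE) has only one solution, see Ma, Protter and Yong \cite{MPY} and Delarue \cite{Del}.\\

\noindent On an infinite horizon the adjoint equation has no terminal value. Haadem, \O ksendal and Proske \cite{HOP} substitute a transversality condition. Maslowski and Veverka \cite{MV} look for the adjoint process in an exponentially weighted $\mathbf L^2$ space, and prove sufficiency for a concave Hamiltonian and a discount rate exceeding the monotonicity and Lipschitz constants of the coefficients. Further sufficient conditions are given in \cite{BKTS,DLLZ}, and a necessary one by Orrieri and Veverka \cite{OV}. Uniqueness for coupled infinite horizon FBSDE is known under monotonicity or smallness conditions, see Peng and Shi \cite{PS}, Yin \cite{Yin} and, more recently, \cite{KEY,SY}. These results do not say how much discounting is really needed once concavity is dropped, or whether a better condition at infinity could replace it.\\

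\noindent We address both questions for smooth uniformly elliptic problems with an interior nondegenerate optimal feedback, whose optimal flow is periodic or nonexpanding outside a ball. The precise hypotheses are (H1)--(H4) below. The decisive quantity is the rate $\Lambda$ at which the optimal flow stretches tangent vectors in the mean. There are three results.

First, suppose that the linearized flow is irreducible and that the control acts at the initial state. Then the maximum principle is sufficient among the extremals which approach the optimal synthesis at a uniform exponential rate exactly when $\beta\ge\Lambda$ (Theorem \ref{main}). For $\beta<\Lambda$ there are non-optimal extremals which \emph{coincide} with the optimal synthesis after a finite random time, so the behaviour of their paths at infinity cannot expose them.

Second, this failure is typical. Every irreducible periodic flow in dimension $n\ge2$ has $\Lambda>0$, however strong the noise is (Theorem \ref{positive}).

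Third, for controlled Brownian motion with quadratic cost and periodic reward, we find all rewards for which the principle is globally sufficient at every discount rate. They are exactly those which separate into scalar problems (Theorem \ref{class}).

The criterion of Theorem \ref{main} is local: for $\beta\ge\Lambda$ it does not exclude extremals which stay far from the optimal synthesis. Note also that $\Lambda$ depends on the optimal feedback, and hence in general on $\beta$.\\

\noindent Several ingredients have a history. Moment Lyapunov exponents are studied by Arnold \cite{Arn} and Baxendale and Stroock \cite{BS}. Topological obstructions to moment stability, which give $\Lambda\ge0$ on a torus, appear in Elworthy and Rosenberg \cite{ER}. The point of Theorem \ref{positive} is the strict inequality. The closest relative of Theorem \ref{main} that we know of is the first moment criterion of Barth\'elemy and Marx \cite{BM} for uniqueness of bounded solutions of \emph{linear} discrete time expectational equations with regime switching. Norms adapted to the mean growth of matrix products are used by Protasov \cite{Pro}. Treating $Z$ as a control of a forward system is a method of Ma and Yong \cite{MY}, and Khorrami and Mendo \cite{KM} sustain sunspot equilibria by a suitable choice of volatility.\\

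\noindent Section 2 states the problem and the hypotheses. Section 3 treats uniqueness and non-uniqueness for the FBSDE. The threshold theorem and the positivity of $\Lambda$ are proved in Section 4. Examples follow in Section 5, and the classification in Section 6.

\section{Formulation of the problem}
\subsection{Preliminaries}
Let $W$ be a $d$-dimensional Wiener process on $(\Omega,\F,\PP)$ with augmented filtration $(\F_t)$. All processes are progressive for this filtration. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$, and $z^k$ for the $k$-th column of a matrix $z$. As in \cite{MV}, $\mathbf L^{2,-\beta}_{\F}$ consists of the processes with $\E\int_0^\infty e^{-\beta t}|v_t|^2dt<\infty$. Positive constants $c,C$ are deterministic and may change from line to line.

We use the following standard facts on SDE whose coefficients have bounded derivatives of all positive orders (see \cite{Kun} for flows). The solution is smooth in the initial point $x$. Its derivatives in $x$, and the inverse of the first one, have moments of all orders, bounded uniformly in $x$ on bounded time intervals. If the equation is uniformly elliptic, it is strong Feller and its transition laws are equivalent to Lebesgue measure.

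\subsection{Discounted control problem}
Let $U\subset\R^m$ be compact and convex, and let $\beta>0$. The state in $\R^n$ and the functional to be maximized over $U$-valued controls are
\begin{gather}
dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t,\qquad X_0=x_0,\label{state}\\
J(u(\cdot))=\E\int_0^\infty e^{-\beta t}f(X_t,u_t)dt.\nonumber
\end{gather}
Put $H(x,u,y,z)=\langle b(x,u),y\rangle+\operatorname{Tr}(\sigma(x,u)^\top z)+f(x,u)$. An \emph{extremal} is a quadruple $(X,u,Y,Z)$, with $Z$ a.s.\ locally square integrable, which satisfies (\ref{state}) and
\begin{gather}
-dY_t=\big(\nabla_xH(X_t,u_t,Y_t,Z_t)-\beta Y_t\big)dt-Z_tdW_t,\quad t\ge0,\label{adj}\\
H(X_t,u_t,Y_t,Z_t)=\max_{u\in U}H(X_t,u,Y_t,Z_t),\quad \PP\otimes dt\text{-a.e.}\label{max}
\end{gather}
It is called optimal if $u(\cdot)$ is. Let $L^u=\langle b(x,u),\nabla\rangle+\frac12\operatorname{Tr}(\sigma\sigma^\top(x,u)D^2)$. We assume the following.
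\begin{description}
\item[(H1)] $b,\sigma,f$ are smooth. On $\R^n\times U$, the matrix $\sigma$ and all derivatives of $b,\sigma$ of positive order are bounded, and $\sigma\sigma^\top\ge cI$.
\item[(H2)] There are a smooth $V$ with bounded Hessian and a smooth map $u^*$ from $\R^n$ into a compact subset of the interior of $U$ such that $\ell(x,u):=\beta V(x)-L^uV(x)-f(x,u)$ satisfies
\[
\ell(x,u^*(x))=0,\qquad \ell(x,u)\ge c|u-u^*(x)|^2\quad\text{on }\R^n\times U.
\]
All derivatives of $u^*$ and $\ell$ are bounded.
\item[(H3)] Either $\sigma$ does not depend on $u$, or $b,\sigma$ are affine in $u$ and $f,-\ell$ are concave in $u$.
\end{description}
Thus $V$ solves the Bellman equation with an interior nondegenerate maximizer. We call $(u^*,\nabla V)$ the \emph{optimal synthesis}. The control \emph{acts at} $x_0$ if $D_ub$ and $D_u\sigma$ do not both vanish at $(x_0,u^*(x_0))$.

\subsection{The optimal flow}
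Set $B(x)=b(x,u^*(x))$ and $S(x)=\sigma(x,u^*(x))$. The optimal flow $X^x$ and its derivative $\Phi^x$ solve
\[
dX^x_t=B(X^x_t)dt+S(X^x_t)dW_t,\qquad
d\Phi^x_t=DB(X^x_t)\Phi^x_tdt+\sum_kDS^k(X^x_t)\Phi^x_tdW^k_t,
\]
with $X_0^x=x$ and $\Phi_0^x=I$. Let $\LL$ be the generator of the Markov process $(X^x_t,\Phi^x_tv)$. By submultiplicativity, the \emph{first moment Lyapunov exponent}
\begin{equation}\label{Lambda}
\Lambda=\lim_{t\to\infty}\frac1t\log\sup_x\E\|\Phi^x_t\|
\end{equation}
exists. A family $(F_x)$ of subspaces of $\R^n$ with Borel graph is \emph{invariant} if $\Phi^x_tF_x\subset F_{X^x_t}$ a.s.\ for all $x$ and $t$. The remaining hypotheses concern only the pair $(B,S)$.
\begin{description}
\item[(H4)] Either $B,S$ are periodic with respect to a lattice of full rank, or there is $R$ such that
\begin{equation}\label{nonexp}
\langle v,DB(x)v\rangle+\tfrac12\sum_k|DS^k(x)v|^2\le0,\qquad |x|\ge R,\ v\in\R^n.
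\end{equation}
\item[(H5)] (Irreducibility) For every invariant family, either $F_x=\{0\}$ for all $x$, or $F_x=\R^n$ for a.e.\ $x$.
\end{description}
Both cases of (H4) give $\langle b(x,u),x\rangle\le C|x|$; in the second, integrate (\ref{nonexp}) along rays. So the moments of $X_t$ grow at most polynomially in $t$, and It\^o's formula yields
\begin{equation}\label{loss}
J(u(\cdot))=V(x_0)-\E\int_0^\infty e^{-\beta t}\ell(X_t,u_t)dt.
\end{equation}
Hence $V$ is the value function, and a control is optimal exactly when $u_t=u^*(X_t)$ a.e.

\begin{lemma}[Test for irreducibility]\label{test}
If $S$ is constant and no subspace other than $\{0\}$ and $\R^n$ is invariant under all the matrices $DB(z)$, $z\in\R^n$, then (H5) holds.
\end{lemma}
\begin{proof}
Let $(F_x)$ be invariant, $0\ne v\in F_x$ and $t>0$. For a path $\xi$, let $\Phi_t[\xi]$ solve $\dot\Phi=DB(\xi_s)\Phi$, $\Phi_0=I$. This functional is continuous under a.e.\ convergence of paths. The law of $X^x$ on $[0,t]$ is equivalent to that of $x+SW$, whose bridges have full support. Hence, for a.e.\ $y$, we have $\Phi_t[\xi]v\in F_y$ for every continuous path from $x$ to $y$, and by approximation for every step function $\xi$. Using all rational $t$ and the closedness of $F_y$, we see that for a.e.\ $y$ the space $F_y$ contains all vectors
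\[
e^{t_jDB(z_j)}\cdots e^{t_1DB(z_1)}v,\qquad j\ge1,\ t_i\ge0,\ z_i\in\R^n.
\]
Their span is nonzero and invariant under every $DB(z)$, so it is $\R^n$.
\end{proof}

\section{Solutions to the coupled FBSDE on infinite time horizon}

\noindent Throughout this section (H1)--(H4) hold. We measure the deviation from the optimal synthesis by
\[
P_t=Y_t-\nabla V(X_t),\qquad Q_t=Z_t-D^2V(X_t)\sigma(X_t,u_t),\qquad \bar u_t=u_t-u^*(X_t),
\]
and put $K(x,u,p,q)=\langle b(x,u),p\rangle+\operatorname{Tr}(\sigma(x,u)^\top q)-\ell(x,u)$.

\begin{lemma}[Reduction]\label{reduction}
Given (\ref{state}), conditions (\ref{adj})--(\ref{max}) hold if and only if $u_t$ maximizes $K(X_t,\cdot,P_t,Q_t)$ a.e.\ and
\begin{equation}\label{Peq}
dP_t=\big(\beta P_t-\nabla_xK(X_t,u_t,P_t,Q_t)\big)dt+Q_tdW_t.
\end{equation}
If $u=u^*(x)+\bar u$ maximizes $K(x,\cdot,p,q)$, then $|\bar u|\le C(|p|+|q|)$ and
\begin{equation}\label{lin}
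\nabla_xK=DB(x)^\top p+\sum_kDS^k(x)^\top q^k+r,\qquad |r|\le C|\bar u|(|p|+|q|).
\end{equation}
For $|p|+|q|$ small, uniformly in $x$, the maximizer $\widehat u(x,p,q)$ is unique and smooth, with bounded first derivatives.
\end{lemma}
\begin{proof}
Differentiating the definition of $\ell$ gives
\[
\nabla_x\ell=\beta\nabla V-L^u\nabla V-\nabla_xH(x,u,y,z)\big|_{y=\nabla V,\ z=D^2V\sigma}.
\]
Together with It\^o's formula for $\nabla V(X_t)$, this makes (\ref{adj}) equivalent to (\ref{Peq}). Let $y=\nabla V+p$, $z=D^2V\sigma(x,u)+q$ and $\Delta=\sigma(x,u')-\sigma(x,u)$. Up to a term independent of $u'$,
\[
H(x,u',y,z)=K(x,u',p,q)-\tfrac12\operatorname{Tr}(\Delta^\top D^2V\Delta).
\]
In the first case of (H3), $\Delta=0$. In the second, $H$ and $K$ are concave in $u'$ and have the same gradient at $u'=u$. Either way, the two maximum conditions are equivalent.

Comparing a maximizer with $u^*(x)$ gives $c|\bar u|^2\le\ell(x,u)\le C|\bar u|(|p|+|q|)$. If $u\in\partial U$, then $|\bar u|$ and $|p|+|q|$ are bounded away from zero and (\ref{lin}) is immediate. Otherwise $\nabla_uK=0$, so $\nabla_xK$ is the gradient of $x\mapsto K(x,u^*(x)+\bar u,p,q)$ with $\bar u$ fixed. Since $\ell$ and $\nabla_u\ell$ vanish on the graph of $u^*$, the contribution of $\ell$ to this gradient is $O(|\bar u|^2)$. The other terms give (\ref{lin}). The last assertion follows from $D_u^2\ell(x,u^*(x))\ge cI$ and the implicit function theorem.
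\end{proof}

\subsection{Uniqueness near the optimal synthesis}

\begin{proposition}\label{unique}
For every $\gamma>\Lambda$ there is $\delta>0$ with the following property. If an extremal satisfies $|\bar u_t|\le\delta$ a.e.\ after some deterministic time $t_0$, and $e^{(\gamma-\beta)t}\|P_t\|_\infty$ is bounded and tends to zero, then $P=0$, $Q=0$ and $\bar u=0$.
\end{proposition}
\begin{proof}
Write the remainder in (\ref{lin}) as $r_t=(A^0_t)^\top P_t+\sum_k(A^k_t)^\top Q^k_t$ with progressive matrices satisfying $\|A^j_t\|\le C|\bar u_t|$. For $s\ge0$ let $\Gamma_s=I$ and
\[
d\Gamma_t=(DB(X_t)+A^0_t)\Gamma_tdt+\sum_k(DS^k(X_t)+A_t^k)\Gamma_tdW^k_t,\qquad t\ge s.
\]
By (\ref{Peq}), $e^{-\beta t}\Gamma_t^\top P_t$ is a local martingale. It is a martingale because $P$ is bounded on bounded intervals. Therefore
\begin{equation}\label{dual}
|P_s|\le e^{-\beta T}\,\E\big[\|\Gamma_{s+T}\|\,\big|\,\F_s\big]\,\|P_{s+T}\|_\infty,\qquad T>0.
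\end{equation}
Fix $T$ with $\sup_x\E\|\Phi_T^x\|<e^{\gamma T}$. For $s\ge t_0$, let $(X^\circ,\Phi^\circ)$ be the optimal flow and its derivative, started at time $s$ from $(X_s,I)$. The coefficients of the equations for $X$ and $X^\circ$ differ by $O(\delta)$. The Burkholder--Davis--Gundy and Gronwall inequalities give successively
\[
\E\Big[\sup_{[s,s+T]}|X-X^\circ|^4\,\Big|\,\F_s\Big]\le C_T\delta^4,\qquad
\E\big[\|\Gamma_{s+T}-\Phi^\circ_{s+T}\|^2\,\big|\,\F_s\big]\le C_T\delta^2.
\]
For small $\delta$, (\ref{dual}) becomes $\|P_s\|_\infty\le e^{(\gamma-\beta)T}\|P_{s+T}\|_\infty$. Iteration shows that $P_s=0$ for $s\ge t_0$, and then (\ref{dual}) shows it for all $s$. Hence $Q=0$, and $\bar u=0$ by Lemma \ref{reduction}.
\end{proof}

\subsection{Construction of further solutions}
Call a smooth function $h$ on $\R^n\times(\R^n\setminus\{0\})$ an \emph{expanding norm of rate} $\gamma$ if
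\begin{enumerate}
\item $h(x,\cdot)$ is a norm and $D^2_vh(x,v)$ is positive definite on $v^\perp$;
\item for a bounded positive function $\omega$ and all $|v|=1$, we have $h(x,v)\ge c\,\omega(x)$, while $h$ and its derivatives up to order three are bounded by $C\omega(x)$;
\item $\LL h\ge\gamma h$.
\end{enumerate}
Given such a norm, we solve (\ref{Peq}) forward in time, choosing $Q$ so that the dual norm of $P$ is driven to zero.

\begin{proposition}\label{construct}
Suppose that an expanding norm of rate $\gamma$ exists, and let $0<\kappa<\gamma-\beta$ and $x_0\in\R^n$. For every sufficiently small $p\ne0$ there are an extremal and a stopping time $\tau$ such that
\begin{equation}\label{merge}
P_0=p,\qquad |P_t|+|Q_t|+|\bar u_t|\le C|p|e^{-\kappa t}\mathbf 1_{\{t<\tau\}},\qquad \E e^{c\tau}\le2.
\end{equation}
If the control acts at $x_0$, the extremal can be chosen non-optimal for all such $p$ outside a proper subspace.
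\end{proposition}
\begin{proof}
\emph{Step 1: the ansatz.} Let $\theta=\nabla_vh$, with Jacobians $\theta_x,\theta_v$. It is positively homogeneous of degree zero in $v$, and $\langle\theta,v\rangle=h>0$. The symmetric matrix $\theta_v$ has kernel $\R v$ and range $v^\perp$. Thus, for $\lambda>0$, every vector has a unique representation
\begin{equation}\label{basis}
\mu\theta+\lambda\theta_va,\qquad\mu\in\R,\ a\in v^\perp.
\end{equation}
Differentiating the coefficients of $\LL$ in $v$, we find
\begin{equation}\label{commute}
\nabla_v(\LL h)=\LL\theta+DB^\top\theta+\sum_k(DS^k)^\top q_*^k,\qquad q_*^k:=\theta_xS^k+\theta_vDS^kv.
\end{equation}
We look for $P_t=\lambda_t\theta(X_t,v_t)$, where $X$ solves (\ref{state}) and
\begin{equation}\label{aux}
dv_t=(DB(X_t)v_t+a_t)dt+\sum_kDS^k(X_t)v_tdW_t^k,\qquad d\lambda_t=\mu_tdt+\langle s_t,dW_t\rangle.
\end{equation}
Let $v_0$ maximize $\langle p,v\rangle$ subject to $h(x_0,v)=1$. Then $p=\lambda_0\theta(x_0,v_0)$ with $0<\lambda_0\le C|p|$.

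\emph{Step 2: choice of $u,\mu,a$ as functions of $(x,v,\lambda,s)$.} Let $\lambda+|s|$ be small. By It\^o's formula, the diffusion coefficient of $\lambda\theta$ has the columns
\[
q^k(u)=\lambda\big(\theta_x\sigma^k(x,u)+\theta_vDS^kv\big)+s^k\theta.
\]
The map $u\mapsto\widehat u(x,\lambda\theta,q(u))$ has Lipschitz constant at most $C\lambda$ on $U$. Let $u$ be its fixed point, which depends smoothly on the parameters. Then the maximum condition holds, and
\[
|\lambda\theta|+|q|\le C\omega\,(\lambda+|s|),\quad |\bar u|\le C(\lambda+|s|),\quad |q-\lambda q_*|\le C\omega\,(\lambda^2+|s|).
\]
The drift of $\lambda\theta$ is $\mu\theta+\lambda\theta_va+\lambda\LL\theta+r_1$. Here $r_1$ collects the covariation of $\lambda$ with $\theta$ and the terms due to $b-B$ and $\sigma-S$, so $|r_1|\le C\omega\,(|s|+\lambda|\bar u|)$. By (\ref{lin}) and (\ref{commute}), equation (\ref{Peq}) therefore amounts to
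\begin{equation}\label{match}
\mu\theta+\lambda\theta_va=\beta\lambda\theta-\lambda\nabla_v(\LL h)+r_2,\qquad |r_2|\le C\omega\,(\lambda^2+|s|),
\end{equation}
where $r_2$ is smooth and does not involve $\mu$ or $a$. By (\ref{basis}), this defines smooth functions $\mu$ and $a$, positively homogeneous in $v$ of degrees zero and one. Take the scalar product of (\ref{match}) with $v$. Since $\langle\nabla_v\LL h,v\rangle=\LL h\ge\gamma h$ and $h\ge c\,\omega|v|$, we obtain
\begin{equation}\label{mu}
\mu\le-(\gamma-\beta)\lambda+C_0(\lambda^2+|s|).
\end{equation}

\emph{Step 3: choice of $s$.} Put $2c_0=\gamma-\beta-\kappa$, $\varepsilon=2\lambda_0$ and $\rho_t=e^{\kappa t}\lambda_t/\varepsilon$, so that $\rho_0=\frac12$. Fix $\eta_0\in(0,1]$ with $C_0\eta_0\le c_0/4$. Let $\eta$ be smooth with values in $[0,\eta_0]$, equal to $\eta_0$ on $[0,\frac12]$ and to zero on $[\frac34,\infty)$. For a unit vector $\nu\in\R^d$, set $s_t=\varepsilon e^{-\kappa t}\eta(\rho_t)\nu$.

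For small $\varepsilon$, (\ref{state}) and (\ref{aux}) form a closed system with smooth coefficients on $\{v\ne0,\ 0<\rho<1\}$, so there is a local strong solution. If $C_0\varepsilon\le c_0$, then (\ref{mu}) gives
\[
d\rho_t=\bar\mu_tdt+\eta(\rho_t)\langle\nu,dW_t\rangle,\qquad\bar\mu_t\le-c_0\rho_t+C_0\eta(\rho_t).
\]
Above $\frac34$ the process $\rho$ has no noise and decreases, so $\rho\le\frac34$. The state does not explode, since $u_t\in U$. As long as $X$ and $1/\rho$ stay bounded, $\log|v|$ has bounded coefficients on bounded time intervals. Hence the solution exists up to the time $\tau$ at which $\rho$ reaches zero.

The process $2-e^{-A\rho_t}$ takes values in $[1,2]$ and has drift $Ae^{-A\rho}(\bar\mu-A\eta^2/2)$. For large $A$ this drift is at most some $-c_1<0$: use $\eta=\eta_0$ on $(0,\frac12]$ and $\bar\mu\le-c_0/4$ on $[\frac12,\frac34]$. So $e^{c_1t/2}(2-e^{-A\rho_t})$ is a positive local supermartingale before $\tau$, and $\E e^{c_1\tau/2}\le2$.

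Before $\tau$ we have $\lambda_t+|s_t|\le2\varepsilon e^{-\kappa t}$, and $|P_t|\le C\lambda_t\to0$ as $t\uparrow\tau$. From $\tau$ on, put $P=0$, $Q=0$ and $u=u^*(X)$. By Lemma \ref{reduction} we have an extremal, and it satisfies (\ref{merge}).

\emph{Step 4: non-optimality.} The control is continuous on $[0,\tau)$, so by (\ref{loss}) it suffices to have $\bar u_0\ne0$. If $\bar u_0=0$, then $\nabla_uK=0$ at $(x_0,u^*(x_0))$, that is,
\[
D_ub^\top p+\sum_k(D_u\sigma^k)^\top\big(\lambda_0q_*^k+2\eta_0\nu^kp\big)=0.
\]
If $D_u\sigma$ vanishes at this point, the equality fails whenever $D_ub^\top p\ne0$. Otherwise fix $k$ with $D_u\sigma^k\ne0$. Whenever $(D_u\sigma^k)^\top p\ne0$, the equality fails for $\nu$ equal to the $k$-th basis vector or to its negative.
\end{proof}

\subsection{Existence of expanding norms}
This subsection uses only the pair $(B,S)$. In the periodic case put $w=1$. Otherwise put $w(x)=\exp(-A\sqrt{1+|x|^2})$ with $A>0$. Define
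\[
\varphi(x,v)=w(x)|v|,\qquad\varphi_t(x,v)=\E\,\varphi(X^x_t,\Phi^x_tv).
\]

\begin{lemma}[Every vector grows]\label{grow}
If (H5) holds and $0<\gamma<\Lambda$, then $\int_0^\infty e^{-\gamma t}\varphi_t(x,v)dt=\infty$ for all $x$ and all $v\ne0$.
\end{lemma}
\begin{proof}
Suppose that the integral is finite at some $(x,v)$ with $v\ne0$. By (H4), $\LL|v|\le C\varphi$, so $\E|\Phi^x_tv|\le|v|+C\int_0^t\varphi_s(x,v)ds$. Hence $v\in F_x$, where
\[
F_y=\Big\{v':\int_0^\infty e^{-\gamma t}\E|\Phi^y_tv'|dt<\infty\Big\}.
\]
These subspaces form an invariant family by the Markov property. Set $G_T(y)=\int_0^Te^{-\gamma t}\E\|\Phi^y_t\|dt$. By (H5), $G_\infty<\infty$ a.e.

We claim that the finite numbers $g_T=\sup_yG_T(y)$ are bounded in $T$. First,
\begin{equation}\label{ball}
g_T\le n/\gamma+n\sup_{|y|\le R}G_T(y).
\end{equation}
In the periodic case this is trivial for large $R$. In the other case it follows from the strong Markov property, because $|\Phi^y_tv'|$ is a supermartingale until $X^y$ reaches the ball, by (\ref{nonexp}). Next, the Markov property at time one and the Cauchy--Schwarz inequality give, for any $M>0$,
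\[
G_T(y)\le C+\E\big[\|\Phi_1^y\|G_T(X_1^y)\big]\le C(1+M)+Cg_T\,\PP\big(G_\infty(X_1^y)>M\big)^{1/2}.
\]
The last probability is continuous in $y$ by the strong Feller property, and it decreases to zero as $M\to\infty$. By Dini's theorem the convergence is uniform on the ball. For large $M$, (\ref{ball}) thus gives $g_T\le C_M+g_T/2$, which proves the claim.

Finally, $\E\|\Phi^y_t\|\le C\,\E\|\Phi^y_s\|$ for $0\le t-1\le s\le t$. Integrating over $s$ gives $\sup_y\E\|\Phi^y_t\|\le Ce^{\gamma t}$, which contradicts $\gamma<\Lambda$.
\end{proof}

\begin{proposition}\label{norm}
If (H5) holds and $0<\gamma<\Lambda$, there is an expanding norm of rate $\gamma$. In the periodic case it is periodic in $x$.
\end{proposition}
\begin{proof}
In the non-periodic case, ellipticity and $\langle B(x),x\rangle\le C|x|$ give $\LL\varphi\ge(cA^2-CA-C)\varphi$ for $|x|\ge1$. Taking $A$ large, we get
\[
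\LL\varphi\ge(\gamma+1)\varphi-C_1\mathbf 1_D(x)|v|,
\]
where $D$ is the closed unit ball. In the periodic case this holds with $D=\R^n$, which is compact modulo the lattice. Choose $\alpha>0$ with $\gamma+\alpha<\Lambda$, and let
\[
h=\varphi+\int_0^T(e^{-\alpha t}-e^{-\alpha T})e^{-\gamma t}\varphi_t\,dt.
\]
The functions $\varphi_t$ are smooth for $v\ne0$ and solve the backward equation $\partial_t\varphi_t=\LL\varphi_t$. Integration by parts in $t$ gives
\[
(\LL-\gamma)h\ge\alpha\int_0^Te^{-(\gamma+\alpha)t}\varphi_t\,dt-C_1\mathbf 1_D|v|.
\]
By Lemma \ref{grow} and Dini's theorem, the integral tends to infinity uniformly on $D\times\{|v|=1\}$. So property (3) holds for large $T$, which we fix. Each $\varphi_t(x,\cdot)$ is a norm and $D^2_v\varphi$ is positive definite on $v^\perp$. This proves (1).

For (2), let $\xi^x$ solve $\dot\xi=B(\xi)$, $\xi_0=x$. As $B$ is Lipschitz and $S$ is bounded, $\sup_{t\le T}|X^x_t-\xi^x_t|$ has all exponential moments, uniformly in $x$. Moreover $\log w$ is Lipschitz, and each derivative of $w$ is $O(w)$. Let $|v|=1$ and $t\le T$. By H\"older's inequality and the moment bounds for the flow, $\varphi_t$ and its derivatives up to order three are bounded by $Cw(\xi_t^x)$. By Jensen's inequality,
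\[
\varphi_t(x,v)\ge\exp\E\log\big(w(X^x_t)|\Phi^x_tv|\big)\ge c\,w(\xi^x_t).
\]
So (2) holds with $\omega(x)=w(x)+\int_0^T(e^{-\alpha t}-e^{-\alpha T})e^{-\gamma t}w(\xi_t^x)dt$.
\end{proof}

\section{Sufficient stochastic maximum principle and the critical discount}

\noindent We say that an extremal \emph{approaches the optimal synthesis at rate} $\kappa>0$ if, for a deterministic $C$,
\[
|Y_t-\nabla V(X_t)|+|u_t-u^*(X_t)|\le Ce^{-\kappa t},\qquad\PP\otimes dt\text{-a.e.}
\]

\begin{theorem}[Exact threshold]\label{main}
Let (H1)--(H4) hold.
\begin{enumerate}
\item[(a)] Every extremal approaching the optimal synthesis at a rate $\kappa>\max\{\Lambda-\beta,0\}$ is optimal.
\item[(b)] If $\beta>\Lambda$, there is $\delta>0$ such that an extremal is optimal whenever $Y-\nabla V(X)$ is bounded and $|u_t-u^*(X_t)|\le\delta$ after some deterministic time.
\item[(c)] Let (H5) hold, let the control act at $x_0$, and let $0<\kappa<\Lambda-\beta$. For every small $p$ outside a proper subspace there is a non-optimal extremal satisfying (\ref{merge}). It starts from $Y_0=\nabla V(x_0)+p$, approaches the optimal synthesis at rate $\kappa$, and coincides with it after an a.s.\ finite time.
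\end{enumerate}
Consequently, if (H5) holds and the control acts at $x_0$, then all extremals approaching the optimal synthesis at a positive rate are optimal if and only if $\beta\ge\Lambda$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{unique} with $\gamma\in(\Lambda,\beta+\kappa)$ for (a), and with $\gamma\in(\Lambda,\beta)$ for (b), and use (\ref{loss}). For (c), apply Propositions \ref{norm} and \ref{construct} with $\gamma\in(\beta+\kappa,\Lambda)$.
\end{proof}

\begin{remark}[Transversality]\rm
For the extremals in (c), $|Y_t|\le C(1+|X_t|)$ and $Z$ is bounded. So $(X,Y,Z)$ lies in the space $\mathbf L^{2,-\beta}_\F$ of \cite{MV}. Also $e^{-\beta t}\E\langle X_t-X'_t,Y_t\rangle\to0$ for every competing state $X'$, so the transversality condition of \cite{HOP,MV} holds. More generally, after $\tau$ the whole quadruple is the optimal extremal issued from $X_\tau$. Every almost sure property of the tails of paths shared by the optimal extremals therefore holds for these non-optimal ones too.
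\end{remark}

\begin{remark}[Finite horizon approximation]\rm
For a fixed control and large $\beta$, \cite[Lemma 2]{MV} shows that the terminal value of the truncated adjoint equation is forgotten as the horizon grows. Under the assumptions of (c), the coupled system behaves differently. With terminal value $\nabla V(X_T)+P_T$ it has a solution starting from $\nabla V(x_0)+p$ for every $T$, although $\|P_T\|_\infty\to0$ exponentially.
\end{remark}

\noindent The next theorem shows that the threshold is a real restriction. Like Lemma \ref{grow} and Proposition \ref{norm}, it concerns only the pair $(B,S)$.

\begin{theorem}[Positivity of the threshold]\label{positive}
Let $n\ge2$, and let $(B,S)$ be smooth, periodic, uniformly elliptic and satisfy (H5). Then $\Lambda>0$. Moreover, all smooth pairs with the same periods which are sufficiently close to $(B,S)$ in $C^1$ have a common periodic expanding norm of rate $\Lambda/2$.
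\end{theorem}
\begin{proof}
We use the harmonic coordinates of periodic homogenization \cite{BLP}. Let $L$ be the generator of $X^x$. By the Fredholm alternative on the torus, there is a smooth periodic $\chi$ such that $\Psi(x)=x+\chi(x)$ satisfies $L\Psi=\bar B$, a constant vector. The mean of $D\Psi$ over a cell is $I$. Differentiating $\E\Psi(X^x_t)=\Psi(x)+t\bar B$ in $x$ and using the Markov property, we see that
\[
N_t=D\Psi(X^x_t)\Phi^x_tv
\]
is a martingale. So $\E|N_t|$ is nondecreasing in $t$.

Suppose that it is constant for some $x$ and $v\ne0$. By the case of equality in the triangle inequality, $N_t$ stays a.s.\ in the space $E=\R N_0$. The subspaces
\[
F_y=\{v':D\Psi(X^y_t)\Phi^y_tv'\in E\text{ a.s.\ for all }t\ge0\}
\]
have closed graph, form an invariant family, and satisfy $v\in F_x$. By (H5), $D\Psi(y)$ has range in $E$ for a.e.\ $y$. Then so does its mean $I$, which is impossible for $n\ge2$.

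Thus $\E|N_T|-|N_0|$ is continuous in $(x,v)$, nondecreasing in $T$ and eventually positive. By compactness there are $T,\eta>0$ such that $\E|N_T|\ge|N_0|+\eta|v|$ for all $x,v$. In particular $\E|N_T|\ge(1+\eta')|N_0|$, where $\eta'=\eta/\max\|D\Psi\|$. The Markov property gives $\E|N_{jT}|\ge\eta(1+\eta')^{j-1}|v|$, whence $\Lambda>0$.

Proposition \ref{norm} now provides a periodic $h$ with $\LL h\ge\frac34\Lambda h$. The coefficients of $\LL$ involve only $B,S$ and their first derivatives, so the last assertion follows by compactness.
\end{proof}

\section{Examples}
\noindent In the three examples below, $U$ is the unit ball, $b(x,u)=B(x)+u$, $\sigma(x,u)=S(x)$ and $f(x,u)=-|u|^2/2$. Then $V=0$ and $u^*=0$. The exponent $\Lambda$ does not depend on $\beta$, so it is literally the critical discount rate.

\subsection{Example 1 - An explicit threshold}
Let $n=2$, $d=4$, $a>0$ and $S(x)=2^{-1/2}\big(O(ax_1),O(ax_2)\big)$, where $O(\alpha)$ is the rotation by $\alpha$. Let $B=0$. The process $v_t=\Phi^x_tv$ is a martingale with covariance rate $\frac12a^2|v_t|^2I$, so $\LL|v|=\frac14a^2|v|$. Hence $\Lambda=a^2/4$, and $|v|$ is an expanding norm of this rate. By Propositions \ref{unique} and \ref{construct}, a non-optimal extremal with uniformly exponentially decaying $Y$ exists if and only if $\beta<a^2/4$.

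\subsection{Example 2 - Additive noise}
Let $S=I$ and $B=B_0$, where $B_0(x)=(\sin x_2,\sin x_1)$. The Jacobians of $B_0$ include both off-diagonal matrix units, so they have no common invariant line. By Lemma \ref{test} and Theorem \ref{positive}, $\Lambda>0$, and Theorem \ref{main} applies in full.

\subsection{Example 3 - A mean reverting drift}
The threshold can also be positive when the drift is linear and stable outside a ball. Let $S=I$ and
\[
B(x)=\zeta(\delta x)B_0(x)-\delta x,
\]
where $\zeta$ is a smooth compactly supported cutoff with values in $[0,1]$, specified below. Then (\ref{nonexp}) holds. For small $\delta>0$, Lemma \ref{test} gives (H5), and $\|DB\|\le M:=1+\max\|DB_0\|$. We show that $\Lambda>0$ for small $\delta$.

Let $\Phi^{x,z}$ be the derivative flow for the drift $B_0+z$, where $z\in\R^2$ is constant. By Theorem \ref{positive} and a finite covering, for every $r$ there are $c_r,\gamma_r>0$ with
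\[
\E|\Phi^{x,z}_Tv|\ge c_re^{\gamma_rT},\qquad |z|\le r,\ |v|=1,\ x\in\R^2,\ T\ge0.
\]
Choose $C_0$ so that the event $\Omega_T=\{2\sup_{t\le T}|W_t|\le C_0T\}$ satisfies $e^{MT}\PP(\Omega_T^c)\to0$ as $T\to\infty$. Put
\[
C_1=C_0+\max|B_0|,\quad r_1=2C_1+2,\quad\alpha=\gamma_{r_1}/(2C_1),\quad r_2=r_1+2M/\alpha,
\]
and let $\zeta=1$ on the ball of radius $r_2+1$. Let $z=-\delta x$ and $\delta T\le1$. Variation of constants gives $|X^x_T|\le|x|-(|z|/2-C_1)T$ on $\Omega_T$. Hence, for $|v|=1$,
\[
e^{\alpha|x|}\,\E\big[e^{-\alpha|X^x_T|}|\Phi^x_Tv|\big]\ge e^{\alpha(|z|/2-C_1)T}\,\E\big[|\Phi_T^xv|;\Omega_T\big].
\]
For $|z|\ge r_2$ the right side is at least $e^{\alpha T}\PP(\Omega_T)$. For $|z|\le r_2$ and fixed $T$, the difference $\Phi^x_T-\Phi^{x,z}_T$ tends to zero uniformly on $\Omega_T$ as $\delta\to0$. Take $T$ large and then $\delta$ small. The right side is then at least $e^{-\gamma_{r_1}T/2}(c_{r_1}e^{\gamma_{r_1}T}-1)$ for $|z|\le r_1$, and at least $c_{r_2}e^{\gamma_{r_2}T}-1$ for $r_1\le|z|\le r_2$. So it exceeds $2$ in all three ranges. Iterating by the Markov property, we obtain $\Lambda\ge T^{-1}\log2$.

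\section{Controlled Brownian motion with periodic reward}
\noindent Let $g$ be a smooth periodic function on $\R^n$, and consider
\begin{equation}\label{mech}
dX_t=u_tdt+dW_t,\qquad J(u(\cdot))=\E\int_0^\infty e^{-\beta t}\big(g(X_t)-\tfrac12|u_t|^2\big)dt,
\end{equation}
where $U$ is the closed ball of radius $1+\beta^{-1}\max|\nabla g|$. If the adjoint process $Y$ is bounded, or if $(Y,Z)\in\mathbf L^{2,-\beta}_\F$, then
\[
Y_t=\E\Big[\int_t^\infty e^{-\beta(s-t)}\nabla g(X_s)ds\,\Big|\,\F_t\Big].
\]
In that case $|Y|\le\beta^{-1}\max|\nabla g|$, and (\ref{max}) reads $u=Y$. We call such extremals \emph{bounded}.

By standard elliptic theory, the equation
\begin{equation}\label{HJB}
\beta V=\tfrac12\Delta V+\tfrac12|\nabla V|^2+g
\end{equation}
has a unique smooth periodic solution $V=V_\beta$. The maximum principle gives $|\beta V|\le\max|g|$ and $|\beta\nabla V|\le\max|\nabla g|$. So (H1)--(H4) hold with $u^*=B=\nabla V$ and $\ell=\frac12|u-\nabla V|^2$. The monotonicity and Lipschitz constants of \cite{MV} vanish here, so the only hypothesis of their sufficiency theorem which is missing is concavity in $x$.

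Call $g$ \emph{separable} if $g(x)=\sum_{i=1}^ng_i(x_i)$ in some orthonormal coordinates.

\begin{theorem}[Classification]\label{class}
Consider problem (\ref{mech}).
\begin{enumerate}
\item[(a)] If $g$ is separable, then for every $\beta>0$ and every $x_0$ all bounded extremals are optimal.
\item[(b)] If $g$ is not separable, there is $\beta_0>0$ such that for every $\beta<\beta_0$ and every $x_0$ there is a continuum of bounded non-optimal extremals satisfying (\ref{merge}) with some $\kappa>0$.
\end{enumerate}
\end{theorem}

\noindent Part (a) rests on a scalar comparison argument. That Brownian noise removes multiplicity by comparison in one-dimensional forward-looking models is a familiar idea, see Frankel and Pauzner \cite{FP}.

\begin{lemma}\label{scalar}
Let $B:\R\to\R$ be smooth and periodic with mean zero. Suppose that $P$ is bounded and
\[
dX_t=(B(X_t)+P_t)dt+dW^1_t,\qquad dP_t=(\beta-B'(X_t))P_tdt+dM_t,
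\]
where $M$ is a continuous local martingale. Then $P=0$.
\end{lemma}
\begin{proof}
For $\lambda>0$ consider the Riccati equation $\phi'=2\lambda-2B\phi-\phi^2$. Its period map preserves $[0,2\max|B|+\sqrt{2\lambda}]$, so it has a positive periodic solution $\phi_\lambda$. This solution is unique, because $(\log\phi)'=2\lambda/\phi-2B-\phi$ is strictly decreasing in $\phi$. By compactness it depends continuously on $\lambda$. Evaluating the equation at a minimum shows that $\min\phi_\lambda\to\infty$ as $\lambda\to\infty$. As $\lambda\to0$ we have $\phi_\lambda\to0$. Indeed, a nonzero limit point would be positive and periodic with $(\log\phi)'=-2B-\phi$, whose right side has negative mean.

Let $\mathcal A$ be the set of $\lambda>0$ such that a.s.\ $P_t\le\phi_\lambda(X_t)$ for all $t$. It is nonempty and closed in $(0,\infty)$. For $\lambda\in\mathcal A$, the nonnegative process $D=\phi_\lambda(X)-P$ has drift
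\[
(\beta-B'-\phi_\lambda')(X)D-\beta\phi_\lambda(X)\le CD-\beta\min\phi_\lambda.
\]
Thus $e^{-Ct}D_t+\beta\min\phi_\lambda\int_0^te^{-Cs}ds$ is a bounded supermartingale, and $D_t\ge\beta\min\phi_\lambda/C$. Hence $\mathcal A$ is also open, so $\mathcal A=(0,\infty)$ and $P\le0$. The same argument for $(-X,-P)$ gives $P\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
(a) Every Fourier frequency of $g$ lies on a coordinate axis, so each $g_i$ is periodic. By uniqueness, $V=\sum_iV_i(x_i)$, where $V_i$ solves (\ref{HJB}) for $g_i$. Since $u=Y$, equation (\ref{Peq}) reads $dP=(\beta I-D^2V(X))P\,dt+Q\,dW$. Each pair $(X^i,P^i)$ thus satisfies the assumptions of Lemma \ref{scalar} with $B=V_i'$. Therefore $u=\nabla V(X)$, which is optimal.

(b) Join two nonzero Fourier frequencies of $g$ if they are not orthogonal. The connected components of this graph span mutually orthogonal subspaces. As $g$ is not separable, some component spans a space $E$ with $\dim E\ge2$. Write $g=g_E+g_\perp$, where $g_E$ is the part of the Fourier series carried by this component. These are smooth periodic functions on $E$ and $E^\perp$, and the problem splits accordingly. Pairing an extremal on $E$ with the optimal extremal on $E^\perp$ gives an extremal with the same deviations $P,Q,\bar u$. So we may assume that $E=\R^n$, $n\ge2$, and that the graph is connected.

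By Proposition \ref{construct}, it suffices to find, for each small $\beta$, an expanding norm for $(\nabla V_\beta,I)$ of rate greater than $\beta$. Suppose that this fails along a sequence $\beta_j\to0$. The positive function $\psi=\exp(V_\beta-V_\beta(0))$ solves
\[
\tfrac12\Delta\psi+(g-\beta V_\beta)\psi=0,\qquad\psi(0)=1,
\]
with a potential bounded in $C^1$ uniformly in $\beta$. By the Harnack and Schauder estimates, a subsequence of $V_{\beta_j}-V_{\beta_j}(0)$ converges in $C^2$ to a periodic $V_0$ with
\begin{equation}\label{erg}
\tfrac12\Delta V_0+\tfrac12|\nabla V_0|^2+g=\text{const}.
\end{equation}
In particular $V_0$ is smooth.

Let $F$ be a subspace invariant under all $D^2V_0(x)$. The mixed derivatives of $V_0$ between $F$ and $F^\perp$ vanish, so $V_0$ is the sum of a function on $F$ and a function on $F^\perp$. By (\ref{erg}) the same is true of $g$, and every frequency of $g$ lies in $F\cup F^\perp$. The frequencies are connected and span $\R^n$, so $F=\{0\}$ or $F=\R^n$.

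By Lemma \ref{test}, $(\nabla V_0,I)$ satisfies (H5). Theorem \ref{positive} then gives an expanding norm of one fixed positive rate for $(\nabla V_{\beta_j},I)$, for all large $j$ in the subsequence. Since $\beta_j\to0$, this is a contradiction.
\end{proof}

\noindent For instance, let $g(x)=\cos x_1+\cos x_2+\varepsilon\cos(x_1+x_2)$. For $\varepsilon=0$, every bounded extremal is optimal at every discount rate. For each $\varepsilon\ne0$ this fails at all sufficiently small discount rates.

\end{document}
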